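\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\KK}{\mathcal K}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathsf E\,}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Id}{Id}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\rm\theenumi}

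\begin{document}
\title{\sffamily Dimension-free convergence of a variable metric
forward--backward--forward algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the sum of a maximally monotone operator, whose domain has diameter
$\rho$ in the maximum norm or in the operator norm of matrices, and a monotone
operator that is $\beta$-Lipschitzian from that norm to its dual. We show that a
forward--backward--forward algorithm which builds its metrics from the iterates
reaches a gap $O(\beta\rho^2/\log N)$ in $N$ iterations, with an absolute
constant. With a metric fixed in advance, the algorithm has no dimension-free rate
at all. The order $1/\log N$ is optimal among all methods that tolerate small
evaluation errors. The proof rests on an inequality for monotone Lipschitzian
operators which also yields a nonlinear form of Grothendieck's theorem.
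\end{abstract}

\section{Introduction}

Many problems in optimization and game theory amount to finding a zero of $A+B$,
where $A$ is maximally monotone and $B$ is monotone and Lipschitzian. Tseng's
forward--backward--forward algorithm \cite{Tseng} does so using only $B$ and the
resolvent of $A$. After the cocoercive case had been treated in \cite{CV},
V\~u \cite{Vu} proved that this algorithm still converges when the metric changes
along the iterations. Metrics are changed for the sake of efficiency, but these
convergence theorems do not say how to choose them or what can be gained.

A natural place to look for a gain is a problem posed in a non-Euclidean norm.
Suppose that $\dom A$ has diameter $\rho$ in some norm and that $B$ is
$\beta$-Lipschitzian from this norm to its dual. For a Hilbertian norm, $N$
iterations give a gap $O(\beta\rho^2/N)$ \cite{Nem}. For the $\ell_p$ norm with
$2<p<+\infty$, mirror methods give the rate $N^{-2/p}$ \cite{VB}; see also
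\cite{DDJ}. Nothing remains of this bound for the maximum norm, which is the norm
of boxes and of products of many constraint sets, or for the operator norm of
matrices. The obstacle is well known: a function that is $1$-strongly convex for
the maximum norm varies by at least $m/2$ on $[-1,1]^m$ (see \cite{ST}).
Sherman \cite{Sherman} circumvented it for bilinear games between a box and a
simplex. For general monotone operators, the diagonal adaptive methods of
\cite{EN,ENV} have bounds that contain the dimension or a sum of $m$
coordinatewise Lipschitz constants.

The two neighboring classes of problems behave in opposite ways. For Lipschitzian
gradients of convex functions, the conditional gradient method has the rate $1/N$
in every norm \cite{Jaggi}, and this is nearly optimal on a box \cite{GN}. For
bounded subdifferentials on a box, no method has a dimension-free rate \cite{NY}.
To our knowledge, no dimension-free rate was known for monotone Lipschitzian
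operators, even for smooth convex--concave games on a product of intervals.

We prove that variable metrics provide such a rate, for the maximum norm and for
the operator norm. The algorithm keeps its metric as long as a local Lipschitz test
succeeds. When the test fails for an increment $d$ of $B$, a small multiple of the
operator $x\mapsto(dd^\top)^{1/2}x+x(d^\top d)^{1/2}$ is added to the metric. The
resulting gap is $O(\beta\rho^2/\log N)$ in every dimension
(Theorem~\ref{t:main}). No metric chosen in advance gives a dimension-free rate
(Proposition~\ref{p:fixed}). When $B$ is evaluated with errors that are a small
fixed fraction of the target accuracy $\varepsilon$, the complexity of the problem
is $\exp(\Theta(\beta\rho^2/\varepsilon))$, and the algorithm attains it
(Corollary~\ref{c:complexity}). For exact evaluations, our lower bound on the gap
is smaller than the upper bound by a factor $\log N$, and we leave the precise
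order open in that case.

Section~\ref{s:nb} fixes the notation. Section~\ref{s:alg} contains the inequality
for monotone operators, the algorithm, and its analysis. The lower bounds are
proved in Section~\ref{s:low}.

\section{Notation and background}
\label{s:nb}

Each of $\GG_1,\ldots,\GG_m$ is the space of all real matrices of some given,
possibly rectangular, size. The elements of $\KK=\GG_1\oplus\cdots\oplus\GG_m$ are
identified with block diagonal matrices, and $\scal{x}{y}=\tr(x^\top y)$. We write
$\|x\|_\infty$ for the largest singular value of $x$ and $\|x\|_1$ for the sum of
its singular values. These norms are dual to each other on $\KK$. Blocks of size
$1\times1$ give $\RR^m$ with its $\ell_\infty$ and $\ell_1$ norms. Blocks with one
column give a product of Euclidean spaces, as in the primal--dual setting of
\cite[Section~4]{Vu}, with the largest of the norms of the components. For $m=1$
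we get the operator norm and the trace norm. The letter $c$ denotes positive
absolute constants, which may change from line to line.

If $W$ is a positive semidefinite self-adjoint operator on $\KK$, we set
$\|x\|_W=\scal{Wx}{x}^{1/2}$. If $W$ is definite, we call it a metric, and $P_C^W$
is the projector onto a nonempty closed convex set $C$ for $\|\cdot\|_W$. For
$d\in\KK$, set $|d|=(d^\top d)^{1/2}$ and $|d^\top|=(dd^\top)^{1/2}$. By the
singular value decomposition,
\begin{equation}
\label{e:polar}
d=|d^\top|^{1/2}\,w\,|d|^{1/2}\quad\text{for some $w\in\KK$ with
$\|w\|_\infty\leq1$}.
\end{equation}
The operator $H_d\colon\KK\to\KK\colon x\mapsto|d^\top|x+x|d|$ is self-adjoint and
positive semidefinite, and
\begin{equation}
\label{e:H}
\|x\|_{H_d}^2=\tr(|d^\top|xx^\top)+\tr(|d|x^\top x)\leq2\|d\|_1\|x\|_\infty^2.
\end{equation}
On $\RR^m$, $H_d$ is the diagonal matrix whose entries are twice the absolute
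values of those of $d$.

We say that a family $(g_k)_{1\leq k\leq K}$ in $\KK$ is \emph{cubical} if
\begin{equation}
(\forall t\in\RR^K)\quad\Big\|\sum_kt_kg_k\Big\|_\infty\leq\max_k|t_k|.
\end{equation}
The trace norm has cotype $2$ \cite{TJ}. In particular, there is an absolute
constant $\kappa$ such that every finite family of matrices satisfies
$(\sum_k\|d_k\|_1^2)^{1/2}\leq\kappa\max_\pm\|\sum_k\pm d_k\|_1$. Hence, if
$(g_k)_{1\leq k\leq K}$ is cubical and $M\colon\KK\to\KK$ is linear with
$\|M\cdot\|_1\leq\beta\|\cdot\|_\infty$, then
\begin{equation}
\label{e:lin}
\sum_k\|Mg_k\|_1\leq\kappa\beta\sqrt K\quad\text{and}\quad
(\forall t\in\RR^K)\;\;\sum_kt_k\scal{Mg_k}{g_k}\leq\beta\max_k|t_k|.
\end{equation}
The second inequality holds because its left-hand side is the average of
$\scal{M\sum_k\epsilon_kt_kg_k}{\sum_k\epsilon_kg_k}$ over
$\epsilon\in\{-1,1\}^K$.

For monotone operator theory we refer to \cite{BC}. We write $J_A=(\Id+A)^{-1}$,
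and $N_C$ is the normal cone operator of $C$. If $A$ is maximally monotone, the
closure of $\dom A$ is convex, and $J_{UA}$ is single-valued and everywhere defined
for every metric $U$ \cite[Lemma~3.7]{CV}.

\section{A variable metric forward--backward--forward algorithm with a
dimension-free rate}
\label{s:alg}

\begin{problem}
\label{prob}
Let $\beta>0$ and $\rho>0$. Let $A\colon\KK\to2^\KK$ be maximally monotone, and
suppose that the closure $C$ of $\dom A$ has diameter at most $\rho$ for
$\|\cdot\|_\infty$. Let $B\colon\KK\to\KK$ be monotone and such that
\begin{equation}
\label{e:lip}
(\forall x\in\KK)(\forall y\in\KK)\quad\|Bx-By\|_1\leq\beta\|x-y\|_\infty.
\end{equation}
We seek a zero of $A+B$, and we measure accuracy by
\begin{equation}
\gap(x)=\sup_{(y,u)\in\gra(A+B)}\scal{x-y}{u}.
\end{equation}
\end{problem}

The operator $A+B$ is maximally monotone with bounded domain. Hence it has a zero,
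and the gap is nonnegative and vanishes exactly at the zeros. If $A=N_C$ and
$x\in C$, it is the usual gap $\sup_{y\in C}\scal{x-y}{By}$ of the variational
inequality. For a family $z=(z_k)_{1\leq k\leq K}$ with mean $\overline z$, we set
\begin{equation}
\label{e:V}
V(z)=\frac1{2K^2}\sum_{k,l}\scal{Bz_k-Bz_l}{z_k-z_l}
=\frac1K\sum_k\scal{Bz_k}{z_k-\overline z}.
\end{equation}

An adaptive metric can fail only if $B$ keeps producing values in directions that
the metric has not yet seen. The next lemma limits this. On $\RR^m$, it bounds the
mass that $K$ values of $B$ can place on $K$ disjoint sets of coordinates.

\begin{lemma}
\label{l:key}
Let $B$ be monotone and satisfy \eqref{e:lip}, let $K\geq3$, let
$z=(z_k)_{1\leq k\leq K}$ have diameter at most $1$ for $\|\cdot\|_\infty$, and let
$(g_k)_{1\leq k\leq K}$ be cubical. Then
\begin{equation}
(\forall s>0)\quad\frac1K\sum_k\scal{Bz_k-B\overline z}{g_k}
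\leq\frac{V(z)}{s}+\frac{c\beta(1+s)}{\log K}.
\end{equation}
\end{lemma}
\begin{proof}
Convolution with a smooth compactly supported probability density preserves
monotonicity and \eqref{e:lip}, and such convolutions approximate $B$ uniformly. We
may therefore assume that $B$ is continuously differentiable, and \eqref{e:lin}
applies to each derivative $B'(x)$. After translations, we may also assume that
$\overline z=0$ and $B0=0$. Then $\|z_k\|_\infty\leq1$.

Set $\tau=\frac12\log K$ and $h=s/\tau$. Let $\xi_1,\ldots,\xi_K$ be independent
exponential random variables of mean $1$, so that $\EE\max_k\xi_k\leq1+\log K$. For
a continuously differentiable function $\varphi$ with bounded derivative,
\begin{equation}
\label{e:parts}
\EE(\xi_1-1)\varphi(\xi_1)=\EE\xi_1\varphi'(\xi_1),\qquad
\EE\varphi(\xi_1+\tau)-\EE\varphi(\xi_1)
=\EE\big(e^{\min\{\xi_1,\tau\}}-1\big)\varphi'(\xi_1).
\end{equation}
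The first identity is an integration by parts. The second follows from Fubini's
theorem, since for $t>0$ the event $\xi_1<t<\xi_1+\tau$ has probability
$e^{-t}(e^{\min\{t,\tau\}}-1)$. Now set
\begin{equation}
X=h\sum_l(\xi_l-1)g_l\quad\text{and}\quad X_k=X+sg_k.
\end{equation}
Taking expectations in $\scal{Bz_k-BX_k}{z_k-X_k}\geq0$ and using $\EE X=0$, we get
\begin{multline}
\label{e:split}
s\scal{Bz_k}{g_k}\leq\scal{Bz_k}{z_k}+\EE\scal{BX_k}{X}\\
+\scal{\EE BX_k-\EE BX}{sg_k-z_k}+\scal{\EE BX}{sg_k-z_k}.
\end{multline}
We average over $k$. The first term on the right gives $V(z)$. For the second,
\eqref{e:parts} and \eqref{e:lin} yield
\begin{equation}
\EE\scal{BX_k}{X}=h^2\,\EE\sum_l\xi_l\scal{B'(X_k)g_l}{g_l}
\leq h^2\beta(1+\log K)\leq4\beta hs.
\end{equation}
For the third, observe that $X_k$ is obtained from $X$ by replacing $\xi_k$ with
$\xi_k+\tau$. Since $e^\tau=\sqrt K$, \eqref{e:parts} and \eqref{e:lin} yield
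\begin{equation}
\frac1K\sum_k\|\EE BX_k-\EE BX\|_1
\leq\frac{h}{\sqrt K}\,\EE\sum_k\|B'(X)g_k\|_1\leq\kappa\beta h.
\end{equation}
The third term thus contributes at most $\kappa\beta h(1+s)$. Since $\sum_kz_k=0$
and $\|\sum_kg_k\|_\infty\leq1$, the last one contributes at most
\begin{equation}
\frac sK\,\EE\|BX\|_1\leq\frac{s\beta h}{K}\,\EE\max_l|\xi_l-1|
\leq s\beta h\,\frac{2+\log K}{K}\leq2\beta hs.
\end{equation}
It remains to divide by $s$ and to use $h/s=2/\log K$.
\end{proof}

The second lemma replaces arbitrary directions by a cubical family. The operators
$H_d$ measure the cost of doing so. The construction is a quantitative relative of
those used to study weak compactness in the dual of a $C^*$-algebra
\cite{Akemann,Pfitzner}.

\begin{lemma}
\label{l:cube}
Let $v_1,\ldots,v_K\in\KK$ satisfy $\|v_k\|_\infty\leq1$. Then there is a cubical
family $(g_k)_{1\leq k\leq K}$ such that $g_k=0$ whenever $v_k=0$ and, for every
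$k$,
\begin{equation}
\label{e:cube}
(\forall d\in\KK)\quad|\scal{d}{v_k-g_k}|\leq\sqrt{2\|d\|_1}\,\sum_{l>k}\|v_l\|_{H_d}.
\end{equation}
\end{lemma}
\begin{proof}
Set $S_l=(\Id-|v_l^\top|)^{1/2}$, $T_l=(\Id-|v_l|)^{1/2}$, and
$\Phi_l\colon\KK\to\KK\colon x\mapsto S_lxT_l$. Write
$v_l=|v_l^\top|^{1/2}w_l|v_l|^{1/2}$ as in \eqref{e:polar}. For $x\in\KK$ and
$t\in\RR$,
\begin{equation}
\Phi_lx+tv_l=\begin{pmatrix}S_l&|v_l^\top|^{1/2}\end{pmatrix}
\begin{pmatrix}x&0\\0&tw_l\end{pmatrix}
\begin{pmatrix}T_l\\|v_l|^{1/2}\end{pmatrix}.
\end{equation}
The first factor has orthonormal rows and the last has orthonormal columns. Hence
$\|\Phi_lx+tv_l\|_\infty\leq\max\{\|x\|_\infty,|t|\}$. By induction on $K$, the
vectors $g_k=\Phi_K\cdots\Phi_{k+1}v_k$, with $g_K=v_K$, form a cubical family.

Since $0\leq1-\sqrt{1-t}\leq t$ on $[0,1]$, we have
$(\Id-S_l)^2\preccurlyeq v_lv_l^\top$ and $(\Id-T_l)^2\preccurlyeq v_l^\top v_l$.
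Let $\|x\|_\infty\leq1$ and write $x-\Phi_lx=(\Id-S_l)x+S_lx(\Id-T_l)$. Using
\eqref{e:polar} and the Cauchy--Schwarz inequality for the trace, we obtain
\begin{align}
|\scal{d}{x-\Phi_lx}|&\leq\|(\Id-S_l)d\|_1+\|d(\Id-T_l)\|_1\notag\\
&\leq\sqrt{\|d\|_1}\Big(\sqrt{\tr(|d^\top|v_lv_l^\top)}
+\sqrt{\tr(|d|v_l^\top v_l)}\Big)\leq\sqrt{2\|d\|_1}\,\|v_l\|_{H_d}.
\end{align}
Summing over $l>k$ with $x=\Phi_{l-1}\cdots\Phi_{k+1}v_k$ gives \eqref{e:cube}.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{t:main}
In Problem~\ref{prob}, let $\delta\geq0$ and let $(a_n)_{n\in\NN}$ and
$(b_n)_{n\in\NN}$ be sequences in $\KK$ with $\|a_n\|_1\leq\delta$ and
$\|b_n\|_1\leq\delta$. Let $x_0=p_{-1}\in C$, let $W_0$ be a metric, and put
$\omega=\max_{x\in C}\|x_0-x\|_{W_0}^2$. Iterate
\begin{equation}
\label{e:alg}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
U_n=W_n^{-1},\quad z_n\in\{x_n,p_{n-1}\}\\
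y_n=x_n-U_n(Bz_n+a_n)\\
p_n=J_{U_nA}y_n\\
q_n=p_n-U_n(Bp_n+b_n)\\
x_{n+1}=P_C^{W_n}(x_n-y_n+q_n)\\
d_n=(Bp_n+b_n)-(Bz_n+a_n)\\[1mm]
W_{n+1}=
\begin{cases}
W_n,&\text{if}\;\;3\|d_n\|_{U_n}\leq\|p_n-z_n\|_{W_n};\\
W_n+H_{d_n}/(\rho\sqrt{n+1}),&\text{otherwise.}
\end{cases}
\end{array}
\right.
\end{equation}
For $N\geq2$, the point $\overline p_N=N^{-1}\sum_{n<N}p_n$ satisfies the following
estimates.
\begin{enumerate}
\item\label{t:i} If $z_n=p_{n-1}$ for every $n$, then
\begin{equation}
\label{e:rate}
\gap(\overline p_N)\leq\frac{\omega}{N}+c\Big(\frac{\beta\rho^2}{\log N}+\delta\rho\Big).
\end{equation}
\item\label{t:ii} For any choice of the points $z_n$, \eqref{e:rate} holds with
$\sqrt{\log N}$ in place of $\log N$.
\item\label{t:iii} If $B$ is affine, \eqref{e:rate} holds with $N^{1/12}$ in place
of $\log N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Replacing $A$, $B$, and $W_n$ by $\rho A(\rho\,\cdot)$, $\rho B(\rho\,\cdot)$, and
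$\rho^2W_n$, and multiplying the errors by $\rho$, we may assume that $\rho=1$. The
points $x_n$, $p_n$, and $z_n$ lie in $C$, so that
$\|d_n\|_1\leq\lambda:=\beta+2\delta$. Let $D$ be the set of indices $n<N$ at which
the test in \eqref{e:alg} fails. Set
\begin{equation}
u_n=W_n(x_n-p_n)+d_n\quad\text{and}\quad v_n=p_n-x_{n+1},\quad\text{with }v_{-1}=0.
\end{equation}
Then $\|v_n\|_\infty\leq1$ and
\begin{equation}
\label{e:incl}
u_n-b_n=W_n(y_n-p_n)+Bp_n\in Ap_n+Bp_n.
\end{equation}
Since $x_{n+1}=P_C^{W_n}(p_n-U_nd_n)$, we have
$\scal{d_n}{x_{n+1}-x}\leq\scal{W_nv_n}{x_{n+1}-x}$ for every $x\in C$. The choice
$x=p_n$ gives
\begin{equation}
\label{e:v}
\|v_n\|_{W_n}^2\leq\scal{d_n}{v_n}\leq\lambda.
\end{equation}
For arbitrary $x\in C$, we get
\begin{align}
\label{e:step}
\scal{u_n}{p_n-x}
&\leq\scal{W_n(x_n-p_n)}{p_n-x}+\scal{W_nv_n}{x_{n+1}-x}+\scal{d_n}{v_n}\notag\\
&=\tfrac12\big(\|x_n-x\|_{W_n}^2-\|x_{n+1}-x\|_{W_n}^2
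-\|x_n-p_n\|_{W_n}^2-\|v_n\|_{W_n}^2\big)\notag\\
&\quad+\scal{d_n}{v_n}.
\end{align}
Put $E_n=\frac12\|x_n-x\|_{W_n}^2+\frac14\|v_{n-1}\|_{W_n}^2$ and let $n<N$. If
$n\notin D$, then $W_{n+1}=W_n$ and
\begin{align}
\scal{d_n}{v_n}&\leq\tfrac13\big(\|x_n-p_n\|_{W_n}+\|v_{n-1}\|_{W_n}\big)\|v_n\|_{W_n}
\notag\\
&\leq\tfrac12\|x_n-p_n\|_{W_n}^2+\tfrac14\|v_{n-1}\|_{W_n}^2+\tfrac14\|v_n\|_{W_n}^2,
\end{align}
so that $\scal{u_n}{p_n-x}\leq E_n-E_{n+1}$. If $n\in D$, then \eqref{e:step} and
\eqref{e:H} give
\begin{equation}
\scal{u_n}{p_n-x}\leq E_n-E_{n+1}+\frac{3\lambda}{2\sqrt{n+1}}+\scal{d_n}{v_n}.
\end{equation}
Set $e=N^{-1}\sum_{n\in D}\scal{d_n}{v_n}$. Summing over $n$, we obtain
\begin{equation}
\label{e:regret}
(\forall x\in C)\quad\frac1N\sum_{n<N}\scal{u_n-b_n}{p_n-x}\leq
\Theta:=\frac{\omega}{2N}+\frac{3\lambda}{\sqrt N}+\delta+e.
\end{equation}
By \eqref{e:incl} and the monotonicity of $A+B$, this bounds the gap. Moreover, the
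identity in \eqref{e:V}, applied to the points $u_n-b_n-Bp_n\in Ap_n$, shows that
$\sum_{n<N}\scal{u_n-b_n-Bp_n}{p_n-\overline p_N}\geq0$. Taking $x=\overline p_N$
in \eqref{e:regret} and writing $p=(p_n)_{n<N}$, we thus have both
\begin{equation}
\label{e:both}
\gap(\overline p_N)\leq\Theta\quad\text{and}\quad V(p)\leq\Theta.
\end{equation}

It remains to estimate $e$. If $N\leq64$, the bound $e\leq\lambda$ proves all three
assertions. Let $N>64$ and $K=\lceil N^{1/6}\rceil$, so that
$3\leq K\leq2N^{1/6}$. For $l<N$, the update rule gives
$\sum_{k\in D,\,k<l}H_{d_k}\preccurlyeq\sqrt N\,W_l$. By \eqref{e:v} and the
Cauchy--Schwarz inequality,
\begin{equation}
\label{e:sparse}
\sum_{k\in D,\,k<l}\|v_l\|_{H_{d_k}}\leq\sqrt\lambda\,N^{3/4}.
\end{equation}
Let $\widetilde v_n=v_n$ for $n\in D$ and $\widetilde v_n=0$ otherwise. Let $I$ be
a uniformly distributed $K$-element subset of $\{0,\ldots,N-1\}$. Each index
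belongs to $I$ with probability $K/N$, and each pair of distinct indices with
probability at most $K^2/N^2$. Apply Lemma~\ref{l:cube} to
$(\widetilde v_n)_{n\in I}$, taken in increasing order, to get a cubical family
$(g_n)_{n\in I}$. By \eqref{e:cube} and \eqref{e:sparse},
\begin{equation}
\EE\frac1K\sum_{n\in I}|\scal{d_n}{\widetilde v_n-g_n}|
\leq\frac{\sqrt{2\lambda}}{K}\cdot\frac{K^2}{N^2}\cdot\sqrt\lambda\,N^{7/4}
\leq3\lambda N^{-1/12}.
\end{equation}
Since $e=\EE K^{-1}\sum_{n\in I}\scal{d_n}{\widetilde v_n}$, it follows that
\begin{equation}
\label{e:e1}
e\leq\EE\frac1K\sum_{n\in I}\scal{Bp_n-Bz_n}{g_n}+2\delta+3\lambda N^{-1/12}.
\end{equation}
We apply Lemma~\ref{l:key} to $p_I=(p_n)_{n\in I}$ with $(g_n)_{n\in I}$, and to
$z_I=(z_n)_{n\in I}$ with $(-g_n)_{n\in I}$. The term left over is
$K^{-1}\scal{B\overline{p_I}-B\overline{z_I}}{\sum_{n\in I}g_n}\leq\beta/K$. The
summands in the double sum of \eqref{e:V} are nonnegative and vanish for $k=l$.
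Hence $\EE V(p_I)\leq V(p)$ and $\EE V(z_I)\leq V(z)$, where $z=(z_n)_{n<N}$.
Altogether,
\begin{equation}
\label{e:e2}
(\forall s>0)\quad e\leq\frac{V(p)+V(z)}{s}+c\Big(\frac{\beta(1+s)}{\log N}+\delta\Big).
\end{equation}

\ref{t:i}: The family $z$ consists of $p_{-1}$ and of $N-1$ members of $p$. Hence
$V(z)\leq V(p)+\beta/N$. By \eqref{e:both} and \eqref{e:e2} with $s=4$, we have
$e\leq\Theta/2+c(\beta/\log N+\delta)$. Inserting this in the definition of
$\Theta$ yields $\Theta\leq\omega/N+c(\beta/\log N+\delta)$.

\ref{t:ii}: By \eqref{e:lip}, $V(p)+V(z)\leq\beta$. Take $s=\sqrt{\log N}$ in
\eqref{e:e2}.

\ref{t:iii}: Let $M$ be the linear part of $B$. Then
$\scal{Bp_n-Bz_n}{g_n}\leq\|M^*g_n\|_1$ and
$\|M^*\cdot\|_1\leq\beta\|\cdot\|_\infty$. By \eqref{e:lin}, the expectation in
\eqref{e:e1} is at most $\kappa\beta/\sqrt K\leq\kappa\beta N^{-1/12}$.
\end{proof}

\begin{remark}\
\begin{enumerate}
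\item With $z_n=x_n$, \eqref{e:alg} is the iteration of \cite[Theorem~3.1]{Vu},
with the step sizes absorbed in the metrics and with the projection step of
\cite{Tseng}. The choice $z_n=p_{n-1}$ is extrapolation from the past
\cite{Popov,BSCB}, which was combined with variable metrics in \cite{Tongnoi}. With
$a_n=b_{n-1}$, it needs one evaluation of $B$ per iteration. If $\delta=0$ and $W_0$
is large enough for the test always to succeed, the metric never changes and the
proof gives the classical bound $\omega/(2N)$.
\item The algorithm does not use $\beta$, and $\omega$ can be made as small as
desired by taking for $W_0$ a small multiple of $\Id$. On $\RR^m$ the metrics then
remain diagonal, so every step is computed coordinatewise if $A$ is separable. For
matrices, applying $U_n$ amounts to solving a Sylvester equation. As in \cite{Vu},
resolvents in the current metric are assumed to be available, and we assume the
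same for the projector.
\item Building a metric by accumulating operator values is the idea of AdaGrad
\cite{DHS}. Differences of values are used in \cite{EN}, and left and right matrix
factors in \cite{GKS}. The estimates up to \eqref{e:regret} are of a standard type.
The new step is the bound on $e$, in particular the feedback between
\eqref{e:both} and \eqref{e:e2}.
\end{enumerate}
\end{remark}

\begin{example}
Let $\KK=\KK_1\oplus\KK_2$, and let $C=C_1\times C_2$ be a nonempty closed convex
set of diameter at most $\rho$. Let $f\colon\KK\to\RR$ be convex--concave and
differentiable, and suppose that $B=(\nabla_1f,-\nabla_2f)$ satisfies
\eqref{e:lip}. Run \eqref{e:alg} with $A=N_C$, $\delta=0$, and $z_n=p_{n-1}$, and
write $\overline p_N=(\overline p_{1,N},\overline p_{2,N})$. Then
\begin{equation}
\max_{x_2\in C_2}f(\overline p_{1,N},x_2)-\min_{x_1\in C_1}f(x_1,\overline p_{2,N})
\leq\frac{\omega}{N}+\frac{c\beta\rho^2}{\log N}.
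\end{equation}
\end{example}
\begin{proof}
By convexity and concavity, the left-hand side is at most
$\max_{x\in C}N^{-1}\sum_{n<N}\scal{Bp_n}{p_n-x}$. Since
$u_n-b_n-Bp_n\in N_Cp_n$, this is bounded by the number $\Theta$ of
\eqref{e:regret}.
\end{proof}

The two lemmas also give a structural result. For a linear $B$, the noncommutative
Grothendieck theorem of Pisier and Haagerup (see \cite{Pisier}) yields
\eqref{e:GT} below with $\varepsilon=0$ and an absolute constant in place of the
exponential. Related compactness phenomena for smooth functions on $c_0$ appear in
\cite{Hajek}.

\begin{corollary}
\label{c:GT}
Let $B$ be monotone and satisfy \eqref{e:lip}, and let $\varepsilon\in\left]0,1\right]$.
Then there are positive semidefinite block diagonal matrices $P$ and $Q$ of trace
at most $1$ such that, whenever $\|x\|_\infty\leq1/2$ and $\|v\|_\infty\leq1$,
\begin{equation}
\label{e:GT}
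\scal{Bx-B0}{v}\leq\beta\Big(\varepsilon+e^{c/\varepsilon^2}\sqrt{\scal{Pv+vQ}{v}}\Big).
\end{equation}
\end{corollary}
\begin{proof}
Assume that $\beta=1$. Let $K\geq3$ and suppose that \eqref{e:GT}, with $K^2$ in
place of the exponential, fails for every pair $(P,Q)$. For $k=1,\ldots,K$, choose
successively $(x_k,v_k)$ violating it for $P=K^{-1}\sum_{l<k}|d_l^\top|$ and
$Q=K^{-1}\sum_{l<k}|d_l|$, where $d_l=Bx_l-B0$. Since $\|d_k\|_1\leq1$, we get
$\scal{d_k}{v_k}>\varepsilon$ and $\|v_k\|_{H_{d_l}}\leq K^{-3/2}$ for $l<k$.
Lemma~\ref{l:cube} provides a cubical family with
$\scal{d_k}{g_k}\geq\varepsilon-\sqrt{2/K}$. Lemma~\ref{l:key} with
$s=\sqrt{\log K}$ gives $K^{-1}\sum_k\scal{d_k}{g_k}\leq1/K+c/\sqrt{\log K}$. Thus
$\log K\leq c/\varepsilon^2$, and the first integer $K\geq3$ beyond this bound
proves the claim.
\end{proof}

Monotonicity cannot be dropped in Corollary~\ref{c:GT}. If $(e_k)$ is the canonical
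basis of $\RR^m$, the operator $x\mapsto\sum_k\max\{0,1/4-\|x-e_k/2\|_\infty\}e_k$
satisfies \eqref{e:lip} with $\beta=1$, vanishes at $0$, and maps $e_k/2$ to $e_k/4$
for every $k$.

\section{Lower bounds for inclusions involving Lipschitzian operators}
\label{s:low}

In the next two results, $\KK=\RR^m$, $C=[-1/2,1/2]^m$, $A=N_C$, and
$\beta=\rho=1$. We first show that the metric update is essential in
Theorem~\ref{t:main}.

\begin{proposition}
\label{p:fixed}
Let $N\geq1$. Run \eqref{e:alg} from $x_0=0$, without errors, with either
$z_n\equiv x_n$ or $z_n\equiv p_{n-1}$, but with a constant metric $W_n\equiv W$.
If $m$ is large enough in terms of $N$, then for every metric $W$ there is an
affine monotone $B$ satisfying \eqref{e:lip} for which $\gap(\overline p_N)\geq1/200$.
\end{proposition}
\begin{proof}
Suppose that some metric $W$ violates the claim for arbitrarily large $m$. All
limits below are taken along these dimensions, and $x^{(i)}$ is the $i$th coordinate
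of $x$. For $\xi\in\{-1,1\}^m$, take the constant operator $B=-\xi/\sqrt m$. Then
$x_{n+1}=p_n$ and $\|p_n-x_n\|_W^2\leq\sqrt m$. Hence the output $\overline p(\xi)$
satisfies $\|\overline p(\xi)\|_W^2\leq N^2\sqrt m$. As its gap is less than $1$,
we also have $m/2-\scal{\xi}{\overline p(\xi)}\leq\sqrt m$. Let $\xi$ be uniformly
distributed and set $g_i=\EE\xi^{(i)}\overline p(\xi)\in C$. By Bessel's inequality,
\begin{equation}
\sum_{i=1}^m\Big(\|g_i\|_W^2+\tfrac12-g_i^{(i)}\Big)\leq(N^2+1)\sqrt m.
\end{equation}
We can therefore choose $i$, depending on $m$, so that $\|g_i\|_W\to0$ and
$g_i^{(i)}\to1/2$.

Now take $Bx=(x^{(i)}-1/3)e_i$. Each of $p_n$ and $x_{n+1}$ is the minimizer $y$
over $C$ of $\sigma y^{(i)}+\frac12\|y-y'\|_W^2$, where $(\sigma,y')$ is
$(z_n^{(i)}-1/3,x_n)$ and $(p_n^{(i)}-z_n^{(i)},p_n)$, respectively. If
$\|y'\|_W\to0$ and $\sigma\to\overline\sigma\neq0$, comparison with
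$-\sign(\overline\sigma)g_i\in C$ shows that $\|y\|_W\to0$ and
$y^{(i)}\to-\sign(\overline\sigma)/2$. By induction, $p_n^{(i)}\to1/2$ if
$z_n\equiv x_n$, and $p_n^{(i)}\to(-1)^n/2$ if $z_n\equiv p_{n-1}$. In both cases,
the limit of $\gap(\overline p_N)=(\overline p_N^{(i)}-1/3)^2/4$ is at least
$1/144$, a contradiction.
\end{proof}

We turn to arbitrary methods. A method knows $C$, queries a mapping $\widetilde B$
at $N$ adaptively chosen points, and returns a point $\widehat x$. All other
computations, including resolvents in any metric, are free. The proof follows the
usual scheme of revealing one hidden direction per query \cite{NY,GN,DG}. The
operator is the inverse of a regularization of the triangular operator whose skew
part is Gossez's example \cite{Gossez}.

\begin{theorem}
\label{t:low}
Let $N\geq2$, $n=N+1$, $\theta\in[1/(8n),1/8]$, and $L=23\log n\log(1/\theta)$.
Consider a method of one of the following kinds.
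\begin{enumerate}
\item\label{t:det} It is deterministic, and $m=2n^2$.
\item\label{t:ran} It is randomized, its queries and output lie in $[-r,r]^m$, and
$m$ is a multiple of $n$ that is large enough in terms of $N$ and $r$.
\end{enumerate}
Then there are a monotone $B$ satisfying \eqref{e:lip} and a mapping $\widetilde B$
with $\sup_x\|\widetilde Bx-Bx\|_1\leq\theta/L$ such that
\begin{equation}
\gap(\widehat x)\geq\frac1{1024L},
\end{equation}
with probability at least $1/2$ in case \ref{t:ran}. If $\theta=1/(8n)$, one can
take $\widetilde B=B$.
\end{theorem}
\begin{proof}
We first construct an operator on $\RR^n$. Set $q=1+1/\log n\in\left]1,2\right[$,
$\alpha=2/q-1\in\left]0,1\right[$, and
$\Delta=\{p\in[0,+\infty[^n\mid\sum_ip_i\leq1\}$. For $p\in\Delta$, put
\begin{equation}
S_i=\theta^q+\sum_{j\geq i}p_j^q,\qquad(Rp)_i=S_i^\alpha p_i^{q-1},\qquad
(Tp)_i=(Rp)_i+4\sum_{j<i}p_j+2p_i-1+\frac{i}{4n}.
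\end{equation}
Since $\alpha+(q-1)/q=1/q$,
\begin{equation}
\label{e:R}
0\leq(Rp)_i\leq S_i^{1/q}\leq\theta+\sum_{j\geq i}p_j.
\end{equation}
Let $p\in\Delta$ have positive entries, let $v\in\RR^n$, and set
$\nu_i=\sum_{j\geq i}p_j^{q-1}v_j$, with $\nu_{n+1}=0$. Then
\begin{equation}
\scal{R'(p)v}{v}=(q-1)\sum_iS_i^\alpha p_i^{q-2}v_i^2
+\alpha q\sum_iS_i^{\alpha-1}\nu_i(\nu_i-\nu_{i+1}).
\end{equation}
The last sum is at least $\frac12\sum_iS_i^{\alpha-1}(\nu_i^2-\nu_{i+1}^2)$, which
is nonnegative because $S_i^{\alpha-1}$ increases with $i$. As $\alpha q=2-q$, the
Cauchy--Schwarz inequality gives
\begin{equation}
\|v\|_1^2\leq\log n\,\scal{R'(p)v}{v}\sum_i(p_i^q/S_i)^\alpha.
\end{equation}
We have $\sum_ip_i^q/S_i\leq\log(S_1/\theta^q)\leq3\log(1/\theta)$ and
$n^{1-\alpha}\leq e^2$. By H\"older's inequality,
$\sum_i(p_i^q/S_i)^\alpha\leq23\log(1/\theta)$. The linear part of $T-R$ has the
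quadratic form $2(\sum_iv_i)^2\geq0$. By integration and continuity,
$L\scal{Tp-Tp'}{p-p'}\geq\|p-p'\|_1^2$ on $\Delta$. Since $T$ is continuous and
$\Delta$ is compact and convex, $F=(T+N_\Delta)^{-1}$ is single-valued and defined
on all of $\RR^n$, and
\begin{equation}
\label{e:coco}
\|Fu-Fu'\|_1^2\leq L\scal{Fu-Fu'}{u-u'}.
\end{equation}
In particular, $F$ is monotone and $\|Fu-Fu'\|_1\leq L\|u-u'\|_\infty$.

Set $\tau=1/(16nL)$. We claim that
\begin{equation}
\label{e:tail}
\max_{j\geq k}|u_j|\leq\tau\quad\Rightarrow\quad\sum_{j>k}(Fu)_j\leq\theta-\frac1{8n}.
\end{equation}
Let $p=Fu$. We may assume that the last nonzero entry of $p$ has an index $j>k$.
Moving mass from $j$ to $k$ does not leave $\Delta$, so
$(Tp)_j-u_j\leq(Tp)_k-u_k$. By \eqref{e:R},
\begin{equation}
2\tau\geq(Tp)_j-(Tp)_k\geq2\sum_{l\geq k}p_l-(Rp)_k+\frac1{4n}
\geq\sum_{l\geq k}p_l-\theta+\frac1{4n},
\end{equation}
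which proves \eqref{e:tail}. Let $Q_k$ set to zero the entries of index greater
than $k$. Define $\widetilde Fu=Q_kFQ_ku$, where $k$ is the least integer in
$\{1,\ldots,n+1\}$ such that $|u_j|\leq\tau$ for all $j\geq k$. Then
$\|\widetilde Fu-Fu\|_1\leq\theta+L\tau\leq2\theta$. If $\theta=1/(8n)$, both $Fu$
and $FQ_ku$ vanish beyond $k$, so \eqref{e:coco} shows that $\widetilde F=F$. In all
cases, for every $k$,
\begin{equation}
\label{e:chain}
\max_{j\geq k}|u_j|\leq\tau\quad\Rightarrow\quad\widetilde Fu=Q_k\widetilde FQ_ku.
\end{equation}
Next, let $w=T(e_n/16)$, so that $Fw=e_n/16$. By \eqref{e:R}, $w\in[-1,0]^n$ and
$w_n\leq-7/16$. Hence
\begin{equation}
\label{e:witness}
|u_n|\leq\tau\quad\Rightarrow\quad\scal{Fw}{u-w}\geq1/64.
\end{equation}

We now pass to $\RR^m$. Write $m=n\ell$ and split $x\in\RR^m$ into blocks
$x^{[1]},\ldots,x^{[n]}\in\RR^\ell$. Given $\xi_1,\ldots,\xi_n\in[-1,1]^\ell$ with
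$\|\xi_j\|_1\geq\ell/2$, set
\begin{equation}
\Pi x=\Big(\frac4\ell\scal{\xi_j}{x^{[j]}}\Big)_{1\leq j\leq n},\qquad
B=\frac{\Pi^*F\Pi}{16L},\qquad\widetilde B=\frac{\Pi^*\widetilde F\Pi}{16L}.
\end{equation}
Since $\|\Pi x\|_\infty\leq4\|x\|_\infty$, the mappings $B$ and $\widetilde B$ have
the required properties. Moreover, $w=\Pi y$ for some $y\in C$. By
\eqref{e:witness}, $\gap(x)\geq\scal{x-y}{By}\geq1/(1024L)$ whenever
$|(\Pi x)_n|\leq\tau$.

Run the method, answering its $k$th query $x_k$ with
$\Pi^*Q_k\widetilde FQ_k\Pi x_k/(16L)$, and let $x_n$ be its output. The $k$th
answer involves only $\xi_1,\ldots,\xi_k$, so $x_k$ does not depend on
$\xi_k,\ldots,\xi_n$. It suffices to ensure that
\begin{equation}
\label{e:event}
|(\Pi x_k)_j|\leq\tau\quad\text{for}\quad1\leq k\leq j\leq n.
\end{equation}
Indeed, by \eqref{e:chain} the answers are then those of $\widetilde B$, so that
$\widehat x=x_n$ and $|(\Pi\widehat x)_n|\leq\tau$.

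\ref{t:det}: Once $x_1,\ldots,x_j$ are known, take for $\xi_j$ an extreme point of
the set of vectors in $[-1,1]^\ell$ that are orthogonal to
$x_1^{[j]},\ldots,x_j^{[j]}$. At least $\ell-j\geq\ell/2$ of its entries are $\pm1$,
and \eqref{e:event} holds.

\ref{t:ran}: Let the $\xi_j$ be independent and uniformly distributed on
$\{-1,1\}^\ell$. By Hoeffding's inequality, \eqref{e:event} fails with probability
at most $2n^2\exp(-\ell\tau^2/(32r^2))$, which is less than $1/2$ for large $\ell$.
By Fubini's theorem, the same is true for some fixed choice of the $\xi_j$.
\end{proof}

\begin{corollary}
\label{c:complexity}
Let $N_\vartheta(\varepsilon)$ be the least number of evaluations of $B$, each with
an error of norm $\|\cdot\|_1$ at most $\vartheta\varepsilon/\rho$, with which a
deterministic method that knows $\KK$ and $A$ can guarantee a gap at most
$\varepsilon$ in every instance of Problem~\ref{prob}. There is an absolute constant
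$\vartheta_0>0$ such that the following estimates hold for
$\vartheta\in\left]0,\vartheta_0\right]$, as soon as $\beta\rho^2/\varepsilon$ is
large enough in terms of $\vartheta$.
\begin{enumerate}
\item\label{c:i} $\displaystyle
\frac{\beta\rho^2}{c\log(1/\vartheta)\,\varepsilon}
\leq\log N_\vartheta(\varepsilon)\leq\frac{c\beta\rho^2}{\varepsilon}$.
\item\label{c:ii} $\displaystyle
\frac1c\sqrt{\frac{\beta\rho^2}{\varepsilon}}
\leq\log N_0(\varepsilon)\leq\frac{c\beta\rho^2}{\varepsilon}$.
\end{enumerate}
\end{corollary}
\begin{proof}
By scaling, assume that $\beta=\rho=1$. The upper bounds follow from
Theorem~\ref{t:main}\ref{t:i} with $\omega\leq1$ and $\delta=\vartheta\varepsilon$,
provided that $\vartheta_0$ is small enough.

\ref{c:i}: In Theorem~\ref{t:low}\ref{t:det}, take $\theta=\vartheta/2048$ and the
largest $N$ such that $1/(1024L)>\varepsilon$. For small $\varepsilon$, we have
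$\theta\geq1/(8n)$ and $1/(1024L)\leq2\varepsilon$. The errors are then at most
$\theta/L\leq\vartheta\varepsilon$, and hence $N_\vartheta(\varepsilon)>N$.

\ref{c:ii}: Take $\theta=1/(8n)$, so that the evaluations are exact and
$L\leq c(\log n)^2$.
\end{proof}

\end{document}
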